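\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{\bfseries Theorem}
\newtheorem{lem}[thm]{\bfseries Lemma}
\newtheorem{remark}[thm]{\bfseries Remark}
\newenvironment{proof}{\medskip\noindent{\scshape Proof:}}{\quad $\Box$\medskip}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\begin{center}
{\bfseries\LARGE Quantum Relaxation Using $(3,2)$-QRAC:\\[2mm]
A Short Proof of the Approximation Ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bfseries Abstract:}
Quantum relaxations save qubits by storing binary variables in a quantum random access code (QRAC).
Teramoto, Raymond, Wakakuwa, and Imai proved that, with three variables on two qubits, every relaxed state whose energy reaches the maximum cut value can be rounded with expected approximation ratio at least $\frac{13}{18}$.
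We give a short, self-contained proof for the same code, Hamiltonian, and rounding algorithm.
One operator product shows that the rounding tosses a coin for each pair of qubits and measures one of two commuting triples.
The average of the two triples is proportional to the triple in the Hamiltonian, so the bound follows from the independence of the coins.
Averaging also gives a short proof of their second bound, for the relaxation that always stores two variables per qubit.
\end{quote}

\section{Introduction}
\subsection{Backgrounds}
The number of available qubits limits the size of the optimization problems that a quantum computer can handle.
Quantum Random Access Optimization (QRAO), due to Fuller et al.~\cite{fuller}, eases this limit with an $(m,n)$-QRAC, which stores $m$ bits in $n$ qubits.
It looks for a high-energy state of a relaxed Hamiltonian and rounds that state by a random measurement.
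For the maximum cut (MaxCut) problem, if the energy is at least the classical optimum, the expected approximation ratio is at least $\frac59$ with $(3,1)$-QRAC and $\frac58$ with $(2,1)$-QRAC.

Teramoto et al.~\cite[Theorem 10]{teramoto} obtained the ratio $\frac{13}{18}\approx0.722$ from the $(3,2)$-QRAC of Imamichi and Raymond~\cite{imamichi}.
Their proof follows the state left after the measurement.
It uses the expectations of three operators in the eight code states to turn a cut value into an energy.
It also uses three lemmas: the measurements are rank-1 projective, the averaged measurement channel multiplies the three operators by $\frac23$, and this channel is self-adjoint.

The closest later work is by Suzuki~\cite{suzuki-pullback}, who pulls the objective back through the decoder and so avoids the post-measurement state.
For every $(n,n-1)$-QRAC of~\cite{suzuki-code}, Section III\,C of~\cite{suzuki-pullback} gives an affine relation between the expected cut and the relaxed energy.
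The case $n=3$ implies the ratio $\frac{13}{18}$.
The required facts about the code come from~\cite{suzuki-code}.
There the code vectors are built from a signed adjacency matrix of the hypercube, the decoding observables are found from sums of projectors, and these sums are expanded in Pauli operators.

\subsection{Our Results}
We prove the theorem of Teramoto et al.\ directly from the formulas that define their algorithm, using no earlier result about the code.
The main observation is that, for each parity, the three operator coefficients in the formula for the code states commute and square to the identity.
The formula then factors into two spectral projectors (Lemma~\ref{lem:joint}).
This shows in one step that the rounding is a valid measurement and which observables it measures.
The theorem follows by averaging those observables (Theorem~\ref{thm:main}).
We need no code vectors, sums over code states, code-state expectations, or channels.
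The longest calculation is a $3\times3$ multiplication table.

The contribution is this route to the theorem; the bounds are not new.
The affine relation~\eqref{eq:affine} is the one in~\cite{suzuki-pullback}, and its single-qubit versions go back to~\cite{fuller}.
The splitting of a decoding observable into an even and an odd part, which is what~\eqref{eq:mean} amounts to, appears in~\cite[Appendix D]{suzuki-code}.
Analyzing a randomly chosen projective measurement through its averaged marginals is standard in the theory of joint measurability~\cite{uola}.

For completeness, Section~\ref{sec:tetra} treats the other approximation bound of~\cite{teramoto} in the same way.
The main proof does not depend on it.

\section{Preliminaries}
\subsection{Basics of Quantum Computing}
The Pauli operators $X,Y,Z$ square to $I$, anticommute pairwise, and satisfy $XY=iZ$, $YZ=iX$, $ZX=iY$.
A subscript on $X$, $Y$, or $Z$ names the qubit on which it acts.
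The \textit{joint measurement} of commuting Hermitian operators $O_1,\dots,O_k$ consists of the projectors onto their joint eigenspaces, and it returns the eigenvalues $s_1,\dots,s_k$.
By the Born rule, for every state $\rho$,
\begin{equation}
\Ex[s_is_j]=\Tr[O_iO_j\rho].
\label{eq:born}
\end{equation}

\subsection{$(3,2)$-QRA Coding}
We write a bit $x_a$ as the sign $s_a=(-1)^{x_a}$ and call $p=s_1s_2s_3$ the \textit{parity} of $s\in\{\pm1\}^3$.
On two qubits, let
\begin{align*}
D_1&:=Z_1, & D_2&:=Z_2, & D_3&:=Z_1Z_2,\\
N_1&:=X_1X_2+X_1Z_2, & N_2&:=X_2+Y_1Y_2, & N_3&:=-X_1-Z_1X_2.
\end{align*}
In this notation, the code states of~\cite[Theorem 6]{teramoto} are
\begin{equation}
\rho'_s:=\frac14\left(I+s_1A^p_1+s_2A^p_2+s_3A^p_3\right),
\qquad A^+_a:=D_a,\quad A^-_a:=\frac{D_a+2N_a}{3},
\label{eq:code}
\end{equation}
where $p$ is the parity of $s$.
The operators called $X',Y',Z'$ in~\cite{teramoto} are
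\begin{equation}
R_a:=\frac{1}{\sqrt6}\left(D_a+\frac12N_a\right)\qquad(a=1,2,3).
\label{eq:R}
\end{equation}

\subsection{Quantum Relaxation Using $(3,2)$-QRAC}
Let $G=(V,E)$ be a graph with at least one edge.
For $s\in\{\pm1\}^V$, let $\cut(s):=\frac12\sum_{(i,j)\in E}(1-s_is_j)$, and let $\OPT$ be its maximum.
The approximation ratio of an output $s$ is $\gamma:=\cut(s)/\OPT$.

The vertices are divided into \textit{blocks} of size at most three, with no edge inside a block.
Each block has its own two qubits, and its vertices take distinct positions in $\{1,2,3\}$.
For a vertex $i$ in position $a$, let $P'_i$ be $R_a$ acting on the qubits of its block.
The relaxed Hamiltonian is
\begin{equation*}
H'_{relax}:=\frac12\sum_{(i,j)\in E}\left(I-6P'_iP'_j\right).
\end{equation*}

One shot of the \textit{simultaneous rounding} algorithm~\cite[Algorithm 2]{teramoto} draws an independent uniform parity $p$ for each block and measures that block with $\{\rho'_s: s_1s_2s_3=p\}$.
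On outcome $s$, the vertex in position $a$, if there is one, receives the sign $s_a$.
The algorithm makes one or more shots, each on a fresh copy of the relaxed state, and keeps the best cut.

\section{Short Proofs of the Approximation Bounds}
\subsection{Simultaneous Rounding as a Joint Measurement}
\begin{lem}\label{lem:joint}
For each parity $p$, the family $\{\rho'_s: s_1s_2s_3=p\}$ is the joint measurement of the commuting operators $A^p_1,A^p_2,A^p_3$, and $s_a$ is the measured value of $A^p_a$.
\end{lem}
\begin{proof}
We claim that
\begin{equation}
(A^p_1)^2=(A^p_2)^2=I,\qquad A^p_1A^p_2=pA^p_3.
\label{eq:relations}
\end{equation}
This is clear for $p=+1$.
Each of $3A^-_1$ and $3A^-_2$ is a combination of three anticommuting Pauli strings with coefficients $1,2,2$, so its square is $9I$.
Their product is the sum of the entries of the table
\begin{equation*}
\begin{array}{c|ccc}
 & Z_2 & 2X_2 & 2Y_1Y_2\\ \hline
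Z_1 & Z_1Z_2 & 2Z_1X_2 & -2iX_1Y_2\\
2X_1X_2 & -2iX_1Y_2 & 4X_1 & -4Z_1Z_2\\
2X_1Z_2 & 2X_1 & 4iX_1Y_2 & 4Z_1X_2
\end{array}
\end{equation*}
and this sum is $-3Z_1Z_2+6X_1+6Z_1X_2=-9A^-_3$.
This proves~\eqref{eq:relations}.

The Hermitian operators $A^p_1$ and $A^p_2$ have a Hermitian product, so they commute.
Since $s_3=ps_1s_2$, the definition~\eqref{eq:code} factors as
\begin{equation*}
\rho'_s=\frac{I+s_1A^p_1}{2}\cdot\frac{I+s_2A^p_2}{2}.
\end{equation*}
This is the projector onto the subspace where $A^p_1=s_1$ and $A^p_2=s_2$, and on that subspace $A^p_3=ps_1s_2=s_3$.
\end{proof}

\subsection{Proof of the Approximation Ratio}
\begin{thm}[{\cite[Theorem 10]{teramoto}}]\label{thm:main}
Suppose an oracle prepares a state $\rho$ with $\Tr[H'_{relax}\rho]\geq\OPT$.
Then simultaneous rounding, with any positive number of shots, achieves $\Ex[\gamma]\geq\frac{13}{18}$.
\end{thm}
\begin{proof}
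The best shot is at least as good as the first, so consider one shot.
For a vertex $i$ in position $a$, let $O_i$ be $A^p_a$ acting on its block, where $p$ is the random parity of that block.
By~\eqref{eq:code} and~\eqref{eq:R},
\begin{equation}
\frac{A^+_a+A^-_a}{2}=\frac23\left(D_a+\frac12N_a\right),
\qquad\text{so}\qquad \Ex[O_i]=\frac23\sqrt6\,P'_i.
\label{eq:mean}
\end{equation}
By Lemma~\ref{lem:joint}, once the parities are drawn, the signs $s_i$ come from the joint measurement of the $O_i$.
The endpoints of an edge $(i,j)$ lie in different blocks, so $O_i$ and $O_j$ are independent random operators.
Averaging~\eqref{eq:born} over the parities gives
\begin{equation*}
\Ex[s_is_j]=\Tr\bigl[\Ex[O_i]\,\Ex[O_j]\,\rho\bigr]=\frac49\Tr[6P'_iP'_j\rho].
\end{equation*}
Summing over the edges,
\begin{equation}
\Ex[\cut(s)]=\frac{5}{18}|E|+\frac{8}{18}\Tr[H'_{relax}\rho].
\label{eq:affine}
\end{equation}
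Both $|E|$ and $\Tr[H'_{relax}\rho]$ are at least $\OPT$, so $\Ex[\cut(s)]\geq\frac{13}{18}\OPT$.
\end{proof}

Only the parities were assumed independent, so $\rho$ may be mixed and entangled across blocks.
For one shot, the constant is exact.
Take a single edge with both endpoints in position $1$, and the state $|00\rangle\otimes|10\rangle$.
Its energy is $1=\OPT=|E|$, and~\eqref{eq:affine} equals $\frac{13}{18}$.

\begin{remark}\upshape
The argument stays short for the $(n,n-1)$-QRAC of~\cite{suzuki-code}, $n\geq2$.
That code lives on the even-parity subspace of $n$ qubits.
It uses the anticommuting strings $T_a:=Z_1\cdots Z_{a-1}X_a$ and the involution $U:=n^{-1/2}\sum_aT_a$, and it encodes even $x$ as $|x\rangle$ and odd $x$ as $U|x\rangle$.
The two parity measurements therefore measure the $Z_a$ and the $UZ_aU$.
Since $Z_a$ anticommutes with $T_a$ and commutes with every other $T_b$,
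\begin{equation*}
\frac{Z_a+UZ_aU}{2}=Z_a\Bigl(I-\frac{T_aU}{\sqrt n}\Bigr)=\frac{n-1}{n}Q_a,
\quad Q_a:=Z_a\Bigl(I-\frac{\sum_{b\neq a}T_aT_b}{n-1}\Bigr).
\end{equation*}
With $Q_a$ in place of $\sqrt6R_a$ in the Hamiltonian, the proof above gives the ratio $\frac12\bigl(1+(\frac{n-1}{n})^2\bigr)$, in agreement with~\cite{suzuki-pullback}.
\end{remark}

\subsection{Space Compression Ratio Preserving Quantum Relaxation}\label{sec:tetra}
The second relaxation of~\cite{teramoto} pairs the vertices arbitrarily, after adding an isolated vertex if $|V|$ is odd.
The two vertices of the $k$-th pair are assigned $X_k$ and $Y_k$, and $P_i$ denotes the operator of vertex $i$.
The Hamiltonian is $\tilde H_{relax}:=\frac12\sum_{e\in E}(I-W_e)$.
Here $W_e=3P_iP_j$ if $e=(i,j)$ joins different pairs, and $W_e=\sqrt3Z_k$ if $e$ lies inside the $k$-th pair.

Let $\mathcal T:=\{t\in\{\pm1\}^3:t_1t_2t_3=1\}$ and $\sigma:=(X,Y,Z)$.
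Independently for each qubit, the \textit{magic state rounding} for this relaxation draws a uniform $t\in\mathcal T$ and measures $t\cdot\sigma/\sqrt3$.
On outcome $+1$ it sets $u=t$, and on outcome $-1$ it draws $u$ uniformly from $\mathcal T\setminus\{t\}$.
The two vertices receive the signs $u_1$ and $u_2$, whose product is $u_3$.

\begin{thm}[{\cite[Theorem 13]{teramoto}}]
Let $\lambda$ be the fraction of edges that join different pairs, and write $\OPT=(\frac12+\epsilon)|E|$.
If $\Tr[\tilde H_{relax}\rho]\geq\OPT$, then the magic state rounding of $\rho$ achieves
\begin{equation*}
\Ex[\gamma]\geq\max\left\{\frac{81-14\sqrt3+14\sqrt3\lambda+8\epsilon}{81+162\epsilon},\ \frac{27-14\lambda+12\epsilon}{27+54\epsilon}\right\}.
\end{equation*}
\end{thm}
\begin{proof}
The elements of $\mathcal T$ sum to zero, so given $t$ and the outcome $m=\pm1$, the mean of $u_a$ is $t_a(1+2m)/3$.
This is the measured value of the operator $t_a(I+2t\cdot\sigma/\sqrt3)/3$.
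Since $\Ex[t_a]=0$ and $\Ex[t_at_b]=\delta_{ab}$, that operator has mean $\frac29\sqrt3\,\sigma_a$.
All classical random choices are independent across qubits.
Hence, as in Theorem~\ref{thm:main}, for an edge $e=(i,j)$ the mean $\Ex[s_is_j]$ is $\frac{4}{81}\Tr[W_e\rho]$ if $e$ joins different pairs, and $\frac29\Tr[W_e\rho]$ otherwise.

Let $x$ and $y$ be the sums of $-\Tr[W_e\rho]/(2|E|)$ over these two kinds of edges, respectively.
Then
\begin{equation*}
\Ex[\gamma]=\frac{\frac12+\frac4{81}x+\frac29y}{\frac12+\epsilon}=\frac{81+8x+36y}{81+162\epsilon}.
\end{equation*}
The hypothesis says that $x+y\geq\epsilon$.
Pauli strings have norm one, so $x\leq\frac32\lambda$ and $y\geq-\frac{\sqrt3}{2}(1-\lambda)$.
The two bounds now follow from
\begin{align*}
8x+36y&=8(x+y)+28y\geq8\epsilon-14\sqrt3(1-\lambda),\\
8x+36y&=36(x+y)-28x\geq36\epsilon-42\lambda.
\end{align*}
\end{proof}

The variables $x,y$ and their constraints are those of~\cite{teramoto}.
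The rate $\frac29\sqrt3$ is also computed in~\cite{suzuki-pullback} from the effective POVM.

\section{Conclusions}
\subsection{Summary of Results}
The ratio $\frac{13}{18}$ rests on the relations~\eqref{eq:relations}, which identify the observables that the rounding measures, and on the sum~\eqref{eq:mean}, which compares them with the Hamiltonian.
The rest is the independence of the parities and the inequality $\OPT\leq|E|$.

\subsection{Future Directions}
Teramoto et al.~\cite[Conjecture 14]{teramoto} proposed the ratio $\frac12(1+(n/m)^2)$ for general $(m,n)$-QRACs, and we do not prove it here.
For a Hamiltonian $\frac12\sum_{(i,j)\in E}(I-Q_iQ_j)$, our argument would need a random family of $m$ commuting $\pm1$-valued observables on each block, with means $\frac nmQ_a$.
It would be useful to know which codes admit such a family.

\end{document}
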